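# A Short Proof for the 1-Box Facets of Quadratic Assignment Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main facet theorem in Kaibel's study of quadratic assignment problems with $m\le n$ objects and $n$ locations states that the 1-box inequalities define facets of the symmetric QAP-polytope, under certain conditions on the box $P\times Q$ and the integer parameter $\beta$. We give a short, self-contained proof. In Kaibel's range of parameters it consists of two applications of one identity: the alternating sum of a quadratic function over three disjoint transpositions is zero. With one additional case, the proof covers the larger range $\beta\ge2$, $|P|,|Q|\ge\beta+1$, $|P|+|Q|\le n+\beta-2$, for both the symmetric and the non-symmetric polytope. For $2\le m\le n-2$, we also give short proofs of Kaibel's descriptions of the affine hull and of the projected relaxation in the symmetric case.

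## 1 Introduction

Suppose that $m$ objects are to be placed at distinct locations, of which there are $n\ge m$. The *quadratic assignment problem* (QAP) asks for a placement of minimum cost, where the cost is a sum of terms that each depend on the locations of at most two objects. In the *symmetric* version, the term for a pair of objects does not change when the two trade places. Linearizing the costs leads to the polytopes $\mathcal{QAP}_{m,n}$ and $\mathcal{SQAP}_{m,n}$.

Jünger and Kaibel (2001) introduced the *box inequalities* for these polytopes with $m=n$. A *1-box inequality* is given by a set $P$ of objects, a set $Q$ of locations, and an integer $\beta$. It has the form of a clique inequality for the Boolean quadric polytope (Padberg, 1989). Theorem 7 of Kaibel (1997) states that it defines a facet of $\mathcal{SQAP}_{m,n}$ if

$$n\ge7,\qquad \beta\ge2,\qquad \beta+2\le|P|,|Q|\le n-3,\qquad |P|+|Q|\le n+\beta-5. \tag{1}$$

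There, the case $m=n$, which carries all the difficulty, is imported from Jünger and Kaibel, and the case $m<n$ follows by projection. For $\mathcal{QAP}_{n,n}$, Aurora and Tiwary (2020) quote the result of Jünger and Kaibel with the conditions $\beta\ge2$, $\beta+1\le|P|,|Q|\le n-3$, and $|P|+|Q|\le n+\beta-3$.

We prove the facet theorem from the definitions, in a range that contains both of these. The proof does not use the dimension or the affine hull of the polytope. It needs no change of coordinates, such as the star-transformation of Jünger and Kaibel (1997), and it never determines the coefficients of an equation. Instead, we sort the permutations by the number of objects they send from $P$ to $Q$, and we follow the values of a quadratic function from one such level to the next.

The closest earlier arguments concern other families of facets. Aurora and Mehta (2014) connect non-tight vertices by transpositions, and the twelve-term identity in Lemma 1 below is their Lemma 7. Aurora and Tiwary (2020) treat an inequality with $\beta=2$ that is supported on a partial diagonal. They reduce all non-tight levels to a single one and show that this level is connected, and we follow the same plan. The eight-term identity in Lemma 1 is the familiar vanishing of third differences of a quadratic function, and it also follows from their Lemma 6. What we add is the observation that a box always offers enough disjoint transpositions that change the level by exactly one. Under (1), the eight-term identity then settles both steps, with no case analysis of the transpositions involved.

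Section 2 introduces the polytopes and the identity. Section 3 proves the facet theorem and explains its conditions. Section 4, which is not needed for the facet theorem, proves the descriptions of the affine hull and of the projected relaxation (Theorems 4(i) and 5 of Kaibel, 1997). Section 5 contains closing remarks.

## 2 QAP-Polytopes and Quadratic Functions

Let $m\le n$, $\mathcal M:=\{1,\dots,m\}$, and $\mathcal N:=\{1,\dots,n\}$. An *assignment* is an injective map $\varphi:\mathcal M\to\mathcal N$. Put $x_{ij}:=1$ if $\varphi(i)=j$, and $x_{ij}:=0$ otherwise. For $i\ne k$ and $j\ne l$, put

$$y_{ij,kl}:=x_{ij}x_{kl},\qquad z_{ik,jl}:=x_{ij}x_{kl}+x_{il}x_{kj}.$$

There is one $y$-coordinate for each unordered pair $\{(i,j),(k,l)\}$, and one $z$-coordinate for each choice of the two sets $\{i,k\}$ and $\{j,l\}$. The polytopes $\mathcal{QAP}_{m,n}$ and $\mathcal{SQAP}_{m,n}$ are the convex hulls of the vectors $(x,y)$ and $(x,z)$, respectively, of all assignments. We write $\mathcal{SEQP}_{n,n}$ for the set of nonnegative points in the affine hull of $\mathcal{SQAP}_{n,n}$.

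Every permutation $\pi$ of $\mathcal N$ restricts to an assignment, and every assignment arises in this way. Evaluating an affine function $f$ at the vertices of either polytope therefore gives a function $f(\pi)$ of permutations. This function is *quadratic*, by which we mean that it is a sum of terms each depending on at most two values $\pi(i),\pi(k)$.

We write $\pi g$ for $\pi\circ g$. Thus multiplying $\pi$ by the transposition $(i\;k)$ exchanges the locations of $i$ and $k$.

**Lemma 1.** *Let $G$ be a group of permutations of $\mathcal N$ such that either*

*(a) $G$ is generated by three disjoint transpositions, or*

*(b) $G=\mathrm{Sym}(I)\times\mathrm{Sym}(J)$ for disjoint sets $I,J$ with $|I|=3$ and $|J|=2$.*

*Then every quadratic function $f$ and every permutation $\pi$ satisfy*

$$\sum_{g\in G}\operatorname{sgn}(g)\,f(\pi g)=0. \tag{2}$$

*Proof.* We may assume that $f$ depends only on $\pi(i)$ and $\pi(k)$. Some transposition $\tau\in G$ fixes both $i$ and $k$. This is clear in (a). In (b), either $\{i,k\}$ misses $J$, or it misses two elements of $I$. The terms of $g$ and $g\tau$ in (2) cancel. □

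Only part (a) is needed in the range (1).

## 3 The 1-Box Facets

Let $P\subseteq\mathcal M$, $Q\subseteq\mathcal N$, and $\mathcal T:=P\times Q$. We denote by $x(\mathcal T)$, $y(\mathcal T)$, and $z(\mathcal T)$ the sums of those coordinates whose objects all lie in $P$ and whose locations all lie in $Q$. For $\beta\in\mathbb Z$, the *1-box inequality* is

$$(\beta-1)\,x(\mathcal T)-z(\mathcal T)\le\frac{\beta(\beta-1)}2 . \tag{3}$$

For the non-symmetric polytope, $z(\mathcal T)$ is replaced by $y(\mathcal T)$.

The *level* of a permutation $\pi$ is $t:=|\pi(P)\cap Q|$. At the corresponding vertex we have $x(\mathcal T)=t$ and $y(\mathcal T)=z(\mathcal T)=\binom t2$, so the slack of (3) is

$$s=\tfrac12\,(t-\beta)(t-\beta+1). \tag{4}$$

Hence (3) is valid, and it is tight exactly on the levels $\beta-1$ and $\beta$.

A permutation $\pi$ of level $t$ partitions $\mathcal N$ into four sets:

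$$
\begin{aligned}
A&:=\{i\in P:\pi(i)\in Q\}, & |A|&=t,\\
B&:=\{i\in P:\pi(i)\notin Q\}, & |B|&=|P|-t,\\
C&:=\{i\notin P:\pi(i)\in Q\}, & |C|&=|Q|-t,\\
D&:=\{i\notin P:\pi(i)\notin Q\}, & |D|&=n-|P|-|Q|+t.
\end{aligned}\tag{5}
$$

Every integer $t$ for which these four numbers are nonnegative occurs as a level. A transposition between $B$ and $C$ raises the level by one, and a transposition between $A$ and $D$ lowers it by one. The effects of permutations with disjoint supports add up.

**Theorem 2.** *Let $m\le n$, $P\subseteq\mathcal M$, $Q\subseteq\mathcal N$, and $\beta\in\mathbb Z$ satisfy*

$$\beta\ge2,\qquad |P|,|Q|\ge\beta+1,\qquad |P|+|Q|\le n+\beta-2. \tag{6}$$

*Then the 1-box inequality (3) defines a facet of $\mathcal{SQAP}_{m,n}$, and its non-symmetric version defines a facet of $\mathcal{QAP}_{m,n}$.*

Since (1) implies (6), this contains both parts of Theorem 7 of Kaibel (1997).

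*Proof.* By (5) and (6), the levels $\beta-2,\dots,\beta+1$ all occur, and

$$|B|,|C|\ge3\ \text{ if } t\le\beta-2,\qquad |A|,|D|\ge3\ \text{ if } t\ge\beta+1. \tag{7}$$

In particular, the inequality defines a nonempty proper face. Let $f$ be an affine function that vanishes on this face, that is, on the levels $\beta-1$ and $\beta$. It suffices to show that $f$ agrees with a multiple of $s$ on all permutations, because then the face has codimension one.

*Step 1: $f$ is constant on level $\beta-2$.*

Any two permutations $\pi,\pi'$ of the same level are joined by a sequence of transpositions that preserve the level. Indeed, the sets $\pi^{-1}(Q)$ and $R:=\pi'^{-1}(Q)$ have equally many elements inside $P$, and equally many outside $P$. So transpositions within $P$ and within $\mathcal N\setminus P$ turn $\pi$ into a permutation that maps $R$ onto $Q$. Transpositions within $R$ and within $\mathcal N\setminus R$ then lead to $\pi'$.

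It is therefore enough to prove $f(\pi)=f(\pi\tau)$ when $\tau=(i\;k)$ and both $\pi$ and $\pi\tau$ have level $\beta-2$. Let $B$ and $C$ be the sets (5) of $\pi$.

Suppose that each of $B$ and $C$ has two elements outside $\{i,k\}$. This always holds under (1), where $|B|,|C|\ge4$. Choose two disjoint transpositions between $B$ and $C$ that avoid $i$ and $k$, and let $G$ be generated by these two and $\tau$. For every $g\in G\setminus\{\mathrm{id},\tau\}$, the permutation $\pi g$ has level $\beta-1$ or $\beta$, so $f(\pi g)=0$. Thus (2) reads $f(\pi)-f(\pi\tau)=0$.

Otherwise, by (7), one of the sets $B,C$ consists of $i$, $k$, and a third element $h$. Choose distinct elements $e,e'$ of the other set, and let $G:=\mathrm{Sym}\{i,k,e\}\times\mathrm{Sym}\{h,e'\}$. An element of the first factor preserves the level if it fixes $e$, and raises it by one otherwise. The transposition $(h\;e')$ raises it by one. So again $\pi g$ has level $\beta-1$ or $\beta$ for all $g\in G\setminus\{\mathrm{id},\tau\}$, and (2) gives $f(\pi)=f(\pi\tau)$.

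*Step 2: $f$ is a multiple of $s$.*

Let $\lambda$ be the value of $f$ on level $\beta-2$. Since $s=1$ there, the quadratic function $f':=f-\lambda s$ vanishes on the three levels $\beta-2$, $\beta-1$, and $\beta$.

If $\pi$ has level $t\ge\beta+1$, then (7) provides three disjoint transpositions between $A$ and $D$. For the group they generate, (2) expresses $f'(\pi)$ as a signed sum of values of $f'$ on the levels $t-1$, $t-2$, and $t-3$. By upward induction on $t$, we get $f'(\pi)=0$.

If $\pi$ has level $t\le\beta-3$, then three disjoint transpositions between $B$ and $C$ express $f'(\pi)$ in the same way by values on the levels $t+1$, $t+2$, and $t+3$. By downward induction on $t$, we get $f'(\pi)=0$. Hence $f=\lambda s$ on all permutations. □

The conditions (6) single out exactly those 1-box inequalities that strengthen the basic relaxation.

**Proposition 3.** *Let $P,Q\subseteq\mathcal N$ and $\beta\in\mathbb Z$. Some point of $\mathcal{SEQP}_{n,n}$ violates (3) if and only if (6) holds.*

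*Proof.* Write $\binom a2=a(a-1)/2$ for every integer $a$. By (4) we have $s=\binom{t-\beta+1}2=\binom{\beta-t}2$, and by (5),

$$
\begin{aligned}
t-\beta+1&=|A|+(1-\beta)=|D|+(|P|+|Q|-n-\beta+1),\\
\beta-t&=|B|+(\beta-|P|)=|C|+(\beta-|Q|).
\end{aligned}
$$

If (6) fails, then one of the four constants in parentheses, say $\rho$, is nonnegative. The accompanying cardinality equals $x(\mathcal T')$ for one of the four boxes $\mathcal T'$ formed by $P$, $Q$, and their complements. Then $s=\binom\rho2+\rho\,x(\mathcal T')+z(\mathcal T')$ holds at all vertices, and hence on their affine hull. So $s\ge0$ on $\mathcal{SEQP}_{n,n}$.

If (6) holds, then the four numbers in (5) are at least $1,2,2,1$ on level $\beta-1$, and at least $2,1,1,2$ on level $\beta$. Hence every placement of two objects extends to a tight permutation. The barycenter of the tight vertices therefore has only positive coordinates. Moving it slightly away from a non-tight vertex gives a point of $\mathcal{SEQP}_{n,n}$ with $s<0$. □

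## 4 The Affine Hull and the Projected Relaxation

Every assignment satisfies the equations

$$\sum_{j\in\mathcal N}x_{ij}=1\qquad(i\in\mathcal M), \tag{8}$$

$$\sum_{l\ne j}z_{ik,jl}-x_{ij}-x_{kj}=0\qquad(i,k\in\mathcal M,\ i<k,\ j\in\mathcal N). \tag{9}$$

**Theorem 4.** *For $2\le m\le n-2$, the affine hull of $\mathcal{SQAP}_{m,n}$ is the solution set of (8) and (9).*

*Proof.* Let $f$ be an affine function that vanishes at all vertices. We show that the equation $f=0$ is a linear combination of (8) and (9).

Fix $i<k$, and let $q(j,l)=q(l,j)$ be the coefficient of $z_{ik,jl}$ in $f$. Given four distinct locations $j,j',l,l'$, place the other $m-2$ objects elsewhere. The alternating sum of $f$ over the four placements of $i$ in $\{j,j'\}$ and $k$ in $\{l,l'\}$ gives

$$q(j,l)-q(j',l)=q(j,l')-q(j',l').$$

For distinct $j,l,h$, the number $a_j:=\frac12\big(q(j,l)+q(j,h)-q(l,h)\big)$ is therefore unchanged when $l$ or $h$ is replaced, so it depends only on $j$. Moreover, $a_j+a_l=q(j,l)$. Subtracting $a_j$ times (9) for every $j$ thus removes all variables $z_{ik,jl}$ from $f$. We do this for all $i<k$.

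Now $f$ involves only $x$. Moving object $i$ from $j$ to a free location $j'$ shows that $x_{ij}$ and $x_{ij'}$ have the same coefficient. Subtracting multiples of (8) leaves a constant, which must be zero. □

For $i\in\mathcal M$ and distinct $j,l\in\mathcal N$, define the affine functions

$$
u_j:=1-\sum_{k\le m}x_{kj},\qquad
v_{i,jl}:=x_{ij}+x_{il}-\sum_{k\le m,\ k\ne i}z_{ik,jl},\qquad
w_{jl}:=u_j+u_l-1+\sum_{h<k\le m}z_{hk,jl}.
$$

At a vertex of $\mathcal{SQAP}_{m,n}$ they are indicators:

- $u_j$ indicates that location $j$ is free;
- $v_{i,jl}$ indicates that object $i$ occupies one of $j,l$ and the other is free;
- $w_{jl}$ indicates that both $j$ and $l$ are free.

The conditions $u\ge0$, $v\ge0$, and $w\ge0$ are the inequalities (11), (13), and (14) of Kaibel (1997).

**Theorem 5.** *Let $2\le m\le n-2$. The projection of $\mathcal{SEQP}_{n,n}$ onto the coordinates of $\mathcal{SQAP}_{m,n}$ is described by (8), (9), and $x,z,u,v,w\ge0$.*

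*Proof.* A point of $\mathcal{SEQP}_{n,n}$ satisfies (8) and (9). It also satisfies

$$\sum_{i\in\mathcal N}x_{ij}=1,\qquad \sum_{k\in\mathcal N\setminus\{i\}}z_{ik,jl}=x_{ij}+x_{il}, \tag{10}$$

since all permutations do. These equations give

$$u_j=\sum_{k>m}x_{kj},\qquad v_{i,jl}=\sum_{k>m}z_{ik,jl},\qquad w_{jl}=\sum_{m<h<k}z_{hk,jl}.$$

For the last identity, add the second equation in (10) over all $i>m$, subtract its sum over all $i\le m$, and divide by two. Hence $u,v,w\ge0$.

For the converse, put $r:=n-m$. Let $L$ be the affine map that keeps the coordinates of $\mathcal{SQAP}_{m,n}$ and adds

$$x_{kj}:=\frac{u_j}{r}\quad(k>m),\qquad z_{ik,jl}:=\frac{v_{i,jl}}{r}\quad(i\le m<k),\qquad z_{hk,jl}:=\frac{w_{jl}}{\binom r2}\quad(m<h<k).$$

By the meaning of $u,v,w$, the map $L$ sends the vertex of an assignment to the average of the vertices of its $r!$ completions to a permutation. So it maps the affine hull of $\mathcal{SQAP}_{m,n}$ into that of $\mathcal{SQAP}_{n,n}$. By Theorem 4, a solution of the stated system lies in the first of these hulls. Its image under $L$ lies in the second, is nonnegative, and projects back to the given solution. □

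The map $L$ is the extension given by Kaibel (1997), except that the last denominator is printed there as $r(r-1)$ and should be $\binom r2$. Reading $L$ as an average replaces the equation-by-equation verification.

## 5 Conclusion

Under the conditions (6), a quadratic function that vanishes on the two tight levels of a 1-box inequality is constant on the level below them, and these three levels determine it everywhere. The conditions say precisely that every non-tight permutation admits three disjoint transpositions that each move it one level towards the tight ones. We have not treated the general 4-box inequalities. There a transposition can change the level by more than one, and the argument would have to be adapted.
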